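# The Price of Domain Invariance in Geometry-Aware Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware transfer (GET) rewards domain coherence and penalizes class overlap through nuclear norms. Its known optimum requires source and target features to agree more closely than two random halves of one sample do. We study what is attainable on class-balanced random batches with $k$ classes, $n$ samples per domain and dimension $d=\gamma n\le n$, under a spectral constraint on the pooled batch.

If the samples of each class are exchangeable across domains, the largest expected coherence compatible with orthogonal classes is asymptotically $(H(\gamma)-1)d$. Here $H$ is explicit and decreases from the known value $\sqrt2$ to $4/\pi$. The trade-off threshold $1+\sqrt2$ moves to a point between $\Lambda(\gamma)$ and $\Lambda(k\gamma/(k-1))$, where $\Lambda$ is explicit and is infinite for $\gamma\ge\gamma_*\approx0.83$. For independent batches with arbitrary source and target laws, constrained in mean, we find the exact asymptotic optimum when $\gamma\le2/3$ and the weight is at most $1+\sqrt2$. The main tool is an asymptotically sharp, dimension-free comparison between the nuclear norm of a matrix and that of a random half of its columns.

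## 1 Introduction

Unsupervised domain adaptation seeks features that separate the classes and conceal the domain. Luo, Ren and Chen (2021) express these aims by a class orthogonality loss $\mathcal L_{CO}$ and a domain coherence reward $\mathcal L_{DC}$, and minimize $\mathcal L_{CO}-\lambda\mathcal L_{DC}$. For $\lambda\le1+\sqrt2$, their optimum has orthogonal classes and normalized coherence $(\sqrt2-1)d$. For larger $\lambda$, overlapping classes do better.

At that optimum, the source and target samples of each class have identical empirical second moments. Two samples from one distribution generally do not, even though no test can tell their domains apart. So the theorem leaves open how well a truly domain-invariant representation can score, and which weights are safe for it.

The difficulty is that coherence is a difference of nuclear norms. Sampling lowers both terms, so bounding them separately does not settle the question. The rank of each class is also free to vary. We handle both points with one inequality. Our contributions, all for class-balanced batches, are as follows.

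- We bound the expected nuclear norm of a random half of any matrix by the nuclear and Frobenius norms of the whole. The bound is asymptotically attained (Theorem 3.3).
- We deduce finite-size lower bounds on the GET objective for every weight and every $d\le n$, when the domains are exchangeable. Matching examples give the asymptotic optimum throughout $\lambda\le\Lambda(\gamma)$ and on further explicit ranges. They also locate the loss of orthogonality up to a factor $k/(k-1)$ in $\gamma$ (Theorems 3.5 and 3.6).
- For independent batches with $\gamma\le2/3$ and $\lambda\le1+\sqrt2$, we show that no feature distributions asymptotically beat random signs in orthogonal class subspaces (Theorem 3.7).

## 2 Related Work

### 2.1 Norm-Based Domain Adaptation

The loss $\mathcal L_{CO}$ is due to Qiu and Sapiro (2015), and Lezama et al. (2018) use it in deep networks. Luo et al. (2021) add domain coherence and obtain the threshold $1+\sqrt2$. The journal version (Luo et al., 2024) characterizes equality in the coherence bound and has the same threshold. These are the closest results we know. For other losses, Dai et al. (2026) discuss mini-batch bias, and Napoli (2026) pairs source and target samples to reduce variance.

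The GET bounds optimize over deterministic matrices. We optimize over laws of random batches, which changes both the value and the threshold.

### 2.2 Random Column Subsets

A random column subset of a Haar frame follows the law of Wachter (1980). Haikin et al. (2017) observe this law for many deterministic frames, and Kunisky (2023) proves general limit theorems for it. Cahill and Casazza (2019) ask which Parseval frames maximize the total nuclear norm of their subsets, and treat subsets of size two. Mourtada (2022) shows that Gaussian designs are nearly the most favorable for least squares.

We borrow two ideas. Bounding $\mathbb E\log\det$ by $\log\mathbb E\det$ is standard in channel capacity (e.g., Grant, 2002). Computing fractional moments through the $S$-transform follows Haagerup and Möller (2013). The extremal problems above concern one functional in a fixed dimension. Our inequality compares a subset with its parent matrix and leaves the rank free.

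## 3 Proposed Analysis

There are $k\ge2$ classes, with labels taken as given. Class $i$ has source and target features $Z_i^s,Z_i^t\in\mathbb R^{d\times m}$. Put $Z_i=[Z_i^s,Z_i^t]$, $Z=[Z_1,\dots,Z_k]$, $n=km$ and $\gamma=d/n\le1$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the nuclear, Frobenius and spectral norms. For $\lambda>0$, let $\mathcal L_\lambda=\mathcal L_{CO}-\lambda\mathcal L_{DC}$, where

$$\mathcal L_{DC}=\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big),\qquad \mathcal L_{CO}=\sum_i\|Z_i\|_*-\|Z\|_*\ge0 .$$

### 3.1 Motivation

After scaling, Luo et al. assume that $\|Z\|_\sigma\le1$ and that each domain has spectral norm at most $1/\sqrt2$. Their bound for $\lambda\le1+\sqrt2$ is equivalent to

$$\mathcal L_{DC}\le(\sqrt2-1)d+\frac{\mathcal L_{CO}}{1+\sqrt2}.\tag{1}$$

This follows from $\|Z_i^s\|_*+\|Z_i^t\|_*\le\sqrt2\|Z_i\|_*$ and $\|Z\|_*\le d$. Thus only the pooled constraint is needed, and it is the one we keep.

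**Definition 3.1.** A random matrix $Z$ is

- an *invariant batch* if $\|Z\|_\sigma\le1$ almost surely and the $2m$ columns of each $Z_i$ are exchangeable;
- an *independent batch* if $\mathbb EZZ^T\preceq I$, all columns are independent, and columns of the same class and domain have the same law.

Invariant batches arise from independent sampling when the class-conditional feature laws agree across domains. The constraint may be enforced by any operation that treats the columns symmetrically, such as whitening.

Independent batches allow arbitrary domain shift. They arise by sampling with replacement, and rescaling, from any balanced training matrix that obeys the constraint. Both models satisfy $\mathbb E\|Z\|_F^2\le d$.

Let $\omega(u)=\sqrt{(1-u)/(2-u)}$. For $0\le\rho\le1$, define

$$H(\rho)=\frac4\pi\int_0^1\omega(\rho v)\sqrt{\frac{1-v}{v}}\,dv,\qquad B(\rho)=\frac4\pi\int_0^1\omega(\rho v)\sqrt{\frac{v}{1-v}}\,dv .$$

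Both functions are continuous and strictly decreasing, with $H(0)=B(0)=\sqrt2$, $H(1)=4/\pi$ and $B(1)=2-4/\pi$. Hence $H+B\ge2$. Pairing $v$ with $1-v$ gives $H\ge B$.

Let $\gamma_*\approx0.83$ solve $B(\gamma_*)=1$, and set

$$\Lambda(\rho)=\frac1{B(\rho)-1}\quad(\rho<\gamma_*),\qquad \Lambda(\rho)=\infty\quad(\rho\ge\gamma_*).$$

Then $\Lambda$ increases from $1+\sqrt2$ to infinity. We will show that $H(\gamma)$ and $\Lambda(\gamma)$ replace $\sqrt2$ and $1+\sqrt2$ in (1).

### 3.2 Geometry-Aware Transfer on Random Batches

For a matrix $W$ with nonzero singular values $\sigma_j$, and $z>0$, put

$$F_W(z)=\sum_j\log\Big(1+\frac{\sigma_j^2}{z^2}\Big),\qquad T_W(z)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+z^2}.$$

Then $F_W'=-2T_W/z$, and

$$\|W\|_*=\frac1\pi\int_0^\infty F_W(z)\,dz=\frac2\pi\int_0^\infty T_W(z)\,dz.\tag{2}$$

#### 3.2.1 Domain Coherent Constraint

Let $W$ be a fixed real matrix with $2m$ columns. Let $W_S$ be the submatrix on a uniformly random set $S$ of $m$ columns. We first bound $\mathbb E\|W_S\|_*$ by an affine functional of $T_W$.

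**Lemma 3.2.** *Let $0<\rho\le1$ and $c\in\{0,\frac12\}$. Put $z(u)=\sqrt{(\rho-u)(1-cu)/u}$ for $0<u<\rho$, and let $u(z)$ be its inverse. Then*

$$\mathbb E\|W_S\|_*\le\frac{2m}\pi\int_0^\rho\omega(u)z(u)\,du+\frac2\pi\int_0^\infty\omega(u(z))\big[T_W(z)-mu(z)\big]dz+\frac\rho\pi .$$

*Proof.* Expansion in principal minors gives

$$e^{F_{W_S}(y)}=\sum_{J\subseteq S}y^{-2|J|}\det(W_J^TW_J).$$

For $|J|\le m$, we have $\Pr(J\subseteq S)=\prod_{0\le j<|J|}\omega(j/m)^2$.

Take $y(u)=\omega(u)z(u)$, which decreases from $\infty$ to $0$. The ratio $\omega(j/m)/\omega(u)$ exceeds one exactly when $j<mu$. Jensen's inequality therefore gives

$$\mathbb EF_{W_S}(y(u))\le F_W(z(u))+R(u),\qquad R(u)=2\sum_{0\le j<mu}\log\frac{\omega(j/m)}{\omega(u)} .$$

The function $R$ is continuous and piecewise smooth, with $R'\le2(mu+1)|\omega'|/\omega$.

Insert this bound in (2) and integrate by parts. Near $0$, we have $F_W(z(u))+R(u)=O(u)$ and $y=O(u^{-1/2})$. Near $\rho$, the first quantity grows at most logarithmically and $y=O(\sqrt{\rho-u})$. So the boundary terms vanish, and

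$$\mathbb E\|W_S\|_*\le\frac2\pi\int_0^\rho\Big[\omega\,T_W(z)\,|z'|+(mu+1)\,z\,|\omega'|\Big]du .$$

Since $|y'|=\omega|z'|+z|\omega'|$ and $\int u|y'|\,du=\int y\,du$,

$$\int_0^\rho uz|\omega'|\,du=\int_0^\rho\omega z\,du-\int_0^\rho u\omega|z'|\,du .$$

This gives the first two terms of the claim. For the last term, use $(\rho-u)/(1-u)\le\rho$ to get

$$\int_0^\rho z|\omega'|\,du\le\frac{\sqrt\rho}2\int_0^\rho\frac{du}{\sqrt u\,(2-u)^{3/2}}=\frac{\rho}{2\sqrt{2-\rho}}\le\frac\rho2 .\qquad\square$$

**Theorem 3.3 (Transferability).** *Let $0<\rho\le1$, $H=H(\rho)$ and $B=B(\rho)$.*

**(i)** *Every real matrix $W$ with $2m$ columns satisfies*

$$2\,\mathbb E\|W_S\|_*\le B\|W\|_*+\frac{H-B}2\big(\|W\|_F^2+\rho m\big)+\rho .$$

**(ii)** *Let $W$ consist of $r$ rows of a Haar orthogonal matrix of order $2m$, where $m\to\infty$ and $r/m\to\rho$. Then $2\,\mathbb E\|W_S\|_*/r\to H$, with the expectation also over $W$. Thus (i) is attained up to $o(m)$.*

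*Proof.* **(i)** Apply Lemma 3.2 with $c=0$, so that $u(z)=\rho/(1+z^2)$. Twice its first term equals $m\rho H$. By (2),

$$\|W\|_*=m\rho+\frac2\pi\int_0^\infty[T_W(z)-mu(z)]\,dz .$$

For $x>0$, define

$$w(z)=2\,\omega\Big(\frac{\rho}{1+z^2}\Big)-B,\qquad g(x)=\frac2\pi\int_0^\infty\frac{w(z)}{x+z^2}\,dz .$$

Subtracting $B\|W\|_*$ from twice the bound of the lemma gives

$$2\,\mathbb E\|W_S\|_*-B\|W\|_*\le m\rho(H-B)+\sum_j\sigma_j^2\,g(\sigma_j^2)-m\rho\,g(1)+\rho.\tag{3}$$

We show that $g$ is largest at $1$. The substitution $v=1/(1+z^2)$ gives

$$g(1)=\frac1\pi\int_0^1\frac{2\omega(\rho v)-B}{\sqrt{v(1-v)}}\,dv=\frac{H-B}2,$$

$$g'(1)=-\frac1\pi\int_0^1\big(2\omega(\rho v)-B\big)\sqrt{\frac v{1-v}}\,dv=0 .$$

Moreover,

$$x^{3/2}g'(x)=-\frac2\pi\int_0^\infty\frac{w(t\sqrt x)}{(1+t^2)^2}\,dt$$

is decreasing in $x$, because $w$ is increasing. So $g'\ge0$ on $(0,1)$ and $g'\le0$ on $(1,\infty)$. Inserting $g\le g(1)=(H-B)/2$ in (3) proves (i).

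**(ii)** We use the following limit theorem (Wachter, 1980; see Kunisky, 2023). Suppose $P$ is a Haar-distributed projection and $Q$ is a fixed projection, with relative ranks tending to $a$ and $b$. Then the spectral law of $QPQ$ tends to the free multiplicative convolution $\mathrm{Ber}(a)\boxtimes\mathrm{Ber}(b)$. Its $S$-transform at $\theta$ is $(1+\theta)^2/((a+\theta)(b+\theta))$.

Take $a=\rho/2$, $b=1/2$ and $\theta=-u/2$. It follows that $T_{W_S}(y)/m$ tends in probability to the root $u\in(0,\rho)$ of

$$y^2=\frac{(\rho-u)(1-u)}{u(2-u)} .$$

Also $T_{W_S}(y)/m\le1/(1+y^2)$. By (2) and dominated convergence,

$$\frac{\mathbb E\|W_S\|_*}m\to\frac2\pi\int_0^\rho\omega(u)\sqrt{\frac{\rho-u}u}\,du=\frac{\rho H}2 .\qquad\square$$

Part (i) makes no assumption on the rank or the column norms. To apply it under domain shift, we show that shuffling the domain labels cannot lower the expected coherence.

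**Lemma 3.4.** *For an invariant or independent batch, and $S$ independent of $Z$,*

$$\mathbb E\big(\|Z_i^s\|_*+\|Z_i^t\|_*\big)\le2\,\mathbb E\|(Z_i)_S\|_* .$$

*Proof.* An invariant batch gives equality. For an independent batch, let $\mu$ and $\nu$ be the source and target laws of class $i$, and fix $y>0$. Let $f(a)$ be the expectation of $F_X(y)$ when $X$ has independent columns, $a$ of law $\mu$ and $m-a$ of law $\nu$. We claim that $f$ is concave.

For $1\le a\le m-1$, condition on a matrix $X_0$ with $a-1$ columns from $\mu$ and $m-a-1$ from $\nu$. Put

$$A=(y^2I+X_0X_0^T)^{-1},\qquad \xi(x)=\frac{A^{1/2}x}{\sqrt{1+x^TAx}} .$$

Appending columns $x$ and $x'$ increases $F_{X_0}(y)$ by

$$\log(1+x^TAx)+\log(1+x'^TAx')+\log\big(1-\langle\xi(x),\xi(x')\rangle^2\big).$$

The last term is at most $\log(1+x^TAx)$ in absolute value, so all three are integrable. The conditional second difference of $f$ is the integral of this expression against $(\mu-\nu)^{\otimes2}$. The first two terms contribute zero, and the third contributes

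$$-\sum_{l\ge1}\frac1l\Big\|\int\xi^{\otimes2l}\,d(\mu-\nu)\Big\|^2\le0 .$$

Hence $f(a)\ge\frac amf(m)+(1-\frac am)f(0)$. The number of source columns in $S$ has mean $m/2$, so $2\,\mathbb EF_{(Z_i)_S}(y)\ge f(0)+f(m)$. Integrate over $y$ and use (2). $\square$

#### 3.2.2 Geometry-Aware Constraint

For $1\le\tau\le1/\gamma$, define

$$V_\lambda(\tau)=\sqrt\tau-1-\lambda\sqrt\tau\,\big(H(\tau\gamma)-1\big).$$

In the examples below, the class subspaces cover the feature space $\tau$ times. Orthogonal classes correspond to $\tau=1$.

**Theorem 3.5 (Trade-off).** *Let $Z$ be an invariant batch with $\gamma\le1$, or an independent batch with $\gamma\le\gamma_*$.*

**(i)** *We have*

$$\mathbb E\mathcal L_{DC}\le\Big(H(\gamma)-1+\frac1m\Big)d+\frac{\mathbb E\mathcal L_{CO}}{\Lambda(\gamma)} .$$

*In particular, $\mathbb E\mathcal L_\lambda/d\ge V_\lambda(1)-\lambda/m$ whenever $\lambda\le\Lambda(\gamma)$.*

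**(ii)** *If $\lambda>\Lambda(\gamma)$ and $\tau=\min\{k,\Lambda^{-1}(\lambda)/\gamma\}$, then*

$$\mathbb E\mathcal L_\lambda/d\ge V_\lambda(\tau)-\lambda\sqrt\tau/m .$$

*Proof.* Put

$$p=\frac1d\,\mathbb E\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*\big),\qquad q=\frac1d\,\mathbb E\sum_i\|Z_i\|_*,\qquad\kappa=\frac1d\,\mathbb E\|Z\|_F^2\le1 .$$

The Cauchy–Schwarz inequality gives $\mathbb E\|Z\|_*\le d$ and $q\le\sqrt k$.

For any $1\le\tau\le1/\gamma$, apply Theorem 3.3(i) to $\sqrt\tau Z_i$ with $\rho=\tau\gamma$. Sum over $i$ and use Lemma 3.4. With $H$ and $B$ evaluated at $\tau\gamma$, we obtain

$$p\le Bq+\sqrt\tau\Big(\frac{H-B}2(\kappa+1)+\frac1m\Big).\tag{4}$$

**(i)** Take $\tau=1$, and note that $\mathbb E\mathcal L_{DC}/d=p-q$. If $\gamma\le\gamma_*$, then $B\ge1$. The claim follows from (4), $\kappa\le1$ and $q\le1+\mathbb E\mathcal L_{CO}/d$.

If $\gamma>\gamma_*$, then $B<1$ and the batch is invariant. All singular values of $Z_i$ are at most one, so $q\ge\kappa$. Since $H+B\ge2$,

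$$p-q\le\Big(\frac{H+B}2-1\Big)\kappa+\frac{H-B}2+\frac1m\le H-1+\frac1m .$$

**(ii)** We have $\mathbb E\mathcal L_\lambda/d\ge(1+\lambda)q-\lambda p-1$. By (4), for every $1\le\tau\le1/\gamma$,

$$\frac{\mathbb E\mathcal L_\lambda}d\ge V_\lambda(\tau)+\big(1+\lambda-\lambda B(\tau\gamma)\big)\big(q-\sqrt\tau\big)-\frac{\lambda\sqrt\tau}m.\tag{5}$$

If $\tau\gamma=\Lambda^{-1}(\lambda)$, the first factor of the middle term is zero. Otherwise $\tau=k$, and both factors are nonpositive. $\square$

Since $H(\gamma)<\sqrt2$, the value in (1) is out of reach by a constant fraction for large batches with fixed $\gamma>0$. This holds for feature maps of any capacity. It also remains true if the per-domain spectral constraints are imposed.

#### 3.2.3 Class Orthogonal Constraint

In the asymptotic statements below, $k$ and $\lambda$ are fixed, $m\to\infty$ and $d/n\to\gamma\in(0,1]$. A sequence of invariant batches is *asymptotically optimal* if $\mathbb E\mathcal L_\lambda$ is within $o(d)$ of its infimum over invariant batches.

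Let $\mathcal T_k$ consist of $1$, $k/(k-1)$ and $k$, together with the interval $[\frac k{k-2},\,k-\frac k{k-2}]$ when $k\ge5$.

**Theorem 3.6 (Attainment and threshold).**

**(i)** *For each $\tau\in\mathcal T_k$ with $\tau\gamma\le1$, there are invariant batches with $\mathcal L_{CO}/d\to\sqrt\tau-1$ and $\mathbb E\mathcal L_\lambda/d\to V_\lambda(\tau)$. For $\tau=1$, their classes are exactly orthogonal.*

**(ii)** *If $\lambda<\Lambda(\gamma)$, every asymptotically optimal sequence has $\mathbb E\mathcal L_{CO}=o(d)$.*

**(iii)** *If $\lambda>\Lambda(k\gamma/(k-1))$, every asymptotically optimal sequence has*

$$\liminf\,\mathbb E\mathcal L_{CO}/d\ge\sqrt{k/(k-1)}-1 .$$

*Proof.* **(i)** We need $k$ orthogonal projections of equal rank that sum to $\tau I$ in some fixed dimension. For $\tau=1$, use the coordinate axes of $\mathbb R^k$. For $\tau=k$, use identities. For $\tau=k/(k-1)$, use the lines through the vertices of a regular simplex in $\mathbb R^{k-1}$.

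Casazza et al. (2011) prove that, if $2L<N$ and $k\ge\lceil N/L\rceil+2$, there are $k$ orthogonal projections of rank $L$ in dimension $N$ with sum $(kL/N)I$. Complex projections become real on doubling the dimension. This covers rational $\tau\in[k/(k-2),k/2)$, and taking complements covers $k-\tau$. The rest of the interval follows from the construction below by continuity and a diagonal argument.

Take direct sums and pad with zeros. We obtain projections $P_i$ of a common rank $r$ on $\mathbb R^d$ with $\sum_iP_i=\tau\Pi$, where $\Pi$ is a projection of rank $d-O(1)$. Then $kr/d\to\tau$ and $r/m\to\tau\gamma$.

Write $P_i=E_iE_i^T$ with $E_i^TE_i=I_r$. Let $U_i$ consist of $r$ rows of a Haar orthogonal matrix of order $2m$, and set

$$Z_i=\tau^{-1/2}E_iU_i .$$

The columns of $Z_i$ are exchangeable, $ZZ^T=\Pi$, and $\sum_i\|Z_i\|_*=kr/\sqrt\tau$. So $\mathcal L_{CO}/d\to\sqrt\tau-1$. Theorem 3.3(ii) gives $\mathbb E\mathcal L_{DC}/d\to\sqrt\tau(H(\tau\gamma)-1)$.

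**(ii)** The function $1/\Lambda$ is continuous, so Theorem 3.5(i) gives

$$\mathbb E\mathcal L_\lambda/d\ge V_\lambda(1)+\big(1-\lambda/\Lambda(\gamma)\big)\,\mathbb E\mathcal L_{CO}/d-o(1).$$

By (i), the left side is at most $V_\lambda(1)+o(1)$.

**(iii)** Take $\tau=k/(k-1)$. The hypothesis forces $\tau\gamma<\gamma_*$ and $1+\lambda-\lambda B(\tau\gamma)<0$. By (i), $\mathbb E\mathcal L_\lambda/d\le V_\lambda(\tau)+o(1)$. Hence (5) gives $q\ge\sqrt\tau-o(1)$. Finally, $\mathbb E\mathcal L_{CO}/d\ge q-1$. $\square$

For invariant batches, Theorem 3.5 is therefore asymptotically exact for all $\lambda\le\Lambda(\gamma)$. It is also exact for larger $\lambda$ whenever its parameter $\tau$ lies in $\mathcal T_k$. When $\gamma\ge\gamma_*$, no weight makes class overlap profitable at order $d$.

Invariance causes this shift of the threshold. If $\gamma<(k-1)/k$, the deterministic choice $Z_i^s=Z_i^t=(2\tau)^{-1/2}[E_i,0]$ with $\tau=k/(k-1)$ fits in the same batch. It asymptotically beats orthogonal classes for every $\lambda>1+\sqrt2$.

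#### 3.2.4 Independent Batches

The examples above whiten the pooled batch, which makes its columns dependent. Independent columns pay a further price. Define

$$M(c)=\frac2\pi\int_0^1\sqrt{\frac{(1-v)(1-cv)}v}\,dv,\qquad K(\gamma)=\sqrt2\,M(\gamma)-M(\gamma/2).$$

Since $M$ decreases from $M(0)=1$, we have $K\le\sqrt2-1$.

**Theorem 3.7 (Independent sampling).** *Let $\gamma\le2/3$ and $\lambda\le1+\sqrt2$.*

**(i)** *Every independent batch satisfies $\mathbb E\mathcal L_\lambda\ge-\lambda\big(K(\gamma)+2/m\big)d$.*

**(ii)** *There are independent batches with orthogonal classes and $\mathbb E\mathcal L_\lambda/d\to-\lambda K(\gamma)$.*

*Proof.* **(i)** Use Lemma 3.2 with $\rho=\gamma$ and $c=\frac12$. Put

$$h(z)=\mathbb ET_Z(z)-nu(z),\qquad \tilde h(z)=\sum_i\mathbb ET_{Z_i}(z)-nu(z),\qquad\eta=(2\omega-1)z .$$

Here $\omega$ and $\eta$ are viewed as functions of either $u$ or $z$. Substituting $u=\gamma v$ gives $\frac{2n}\pi\int_0^\gamma\eta\,du=K(\gamma)d$. Lemmas 3.2 and 3.4, together with (2), yield

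$$\mathbb E\mathcal L_\lambda\ge-\lambda\Big(K(\gamma)+\frac1m\Big)d+\frac2\pi\int_0^\infty\big[(1+\lambda-2\lambda\omega)\tilde h-h\big]dz .$$

Since $Z_iZ_i^T\preceq ZZ^T$,

$$T_Z(z)=\sum_i\operatorname{tr}\big(Z_iZ_i^T(ZZ^T+z^2I)^{-1}\big)\le\sum_iT_{Z_i}(z),$$

so $\tilde h\ge h$. Also $1+\lambda-2\lambda\omega\ge1-(\sqrt2-1)\lambda\ge0$. Therefore

$$\mathbb E\mathcal L_\lambda\ge-\lambda\Big(K(\gamma)+\frac1m\Big)d-\frac{2\lambda}\pi\int_0^\infty(2\omega-1)h\,dz.\tag{6}$$

We bound the last integral using independence. The columns form $2k$ groups of $m$ identically distributed vectors. For $\mathbf r=(r_1,\dots,r_{2k})$, let $\Delta(\mathbf r)\ge0$ be the expected Gram determinant of independent vectors, $r_a$ of which have the law of group $a$. The Cauchy–Binet formula and its integral form give

$$\mathbb E\det(I+ZZ^T/z^2)=\sum_{\mathbf r}\Delta(\mathbf r)\prod_a\binom m{r_a}z^{-2r_a},$$

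$$\det(I+\mathbb EZZ^T/\zeta^2)=\sum_{\mathbf r}\Delta(\mathbf r)\prod_a\frac{m^{r_a}}{r_a!}\zeta^{-2r_a}.$$

Take $\zeta^2=(\gamma-u)/u$, so that $z(u)^2=\zeta^2(1-u/2)$. The ratio of corresponding coefficients is $\prod_a\prod_{0\le j<r_a}\frac{1-j/m}{1-u/2}$. Jensen's inequality and $\mathbb EZZ^T\preceq I$ now give

$$\mathbb EF_Z(z(u))\le d\log\frac\gamma{\gamma-u}+2k\sum_{0\le j<mu/2}\log\frac{1-j/m}{1-u/2}.$$

The right side is continuous and vanishes at $u=0$. Its derivative is at most

$$\frac d{\gamma-u}+\frac{nu+2k}{2-u}=2nu\frac{|z'|}z+\frac{2k}{2-u}.$$

Integrating, and using $F_Z(z)=2\int_z^\infty T_Z(t)\,dt/t$, we obtain

$$D(z):=\int_z^\infty h(t)\,\frac{dt}t\le k\,u(z).$$

Because $\gamma\le2/3$ and $\omega(2/3)=1/2$, the function $\eta$ increases in $z$ from $0$ to $\infty$. The function $h$ is integrable, so Fubini's theorem gives

$$\frac2\pi\int_0^\infty(2\omega-1)h\,dz=\frac2\pi\int D\,d\eta\le\frac{2k}\pi\int u\,d\eta=\frac{2k}\pi\int_0^\gamma\eta\,du=\frac{K(\gamma)d}m .$$

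Substitution in (6) proves (i).

**(ii)** Assign disjoint blocks of $r=\lfloor d/k\rfloor$ coordinates to the classes. Fill block $i$ of $Z_i$ with independent uniform signs divided by $\sqrt{2m}$, and set all other entries to zero. Then $\mathbb EZZ^T\preceq I$ and $\mathcal L_{CO}=0$.

We use the theorem of Marchenko and Pastur (1967). Let $X$ be an $r\times N$ matrix of independent uniform signs divided by $\sqrt N$, with $r/N\to c\in(0,1]$. Then $T_X(z)/r$ tends in probability to the root $v\in(0,1)$ of $z^2=(1-v)(1-cv)/v$.

Concavity gives $T_X(z)/r\le1/(1+z^2)$, so (2) yields $\mathbb E\|X\|_*/r\to M(c)$. Apply this to the nonzero blocks of $\sqrt2Z_i^s$, $\sqrt2Z_i^t$ and $Z_i$. $\square$

## 4 Numerical Comparison

The table evaluates the formulas above. Coherence is the asymptotic optimum with orthogonal classes, as a fraction of the deterministic value $(\sqrt2-1)d$.

| $\gamma=d/n$ | $\to0$ | $1/4$ | $1/2$ | $2/3$ | $1$ |
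|---|---|---|---|---|---|
| Coherence, invariant batches | 1 | 0.942 | 0.872 | 0.816 | 0.660 |
| Coherence, independent batches | 1 | 0.928 | 0.849 | 0.790 | not determined |
| $\Lambda(\gamma)$ | 2.41 | 2.96 | 4.30 | 7.38 | $\infty$ |

The constants of Luo et al. are recovered as $\gamma\to0$. With 31 classes and $\gamma=1/2$, optimal invariant batches are asymptotically orthogonal for $\lambda\le4.29$ and overlap for $\lambda\ge4.46$.

## 5 Conclusion

On class-balanced batches, exchangeability of the domains lowers the attainable coherence and widens the range of weights that keep classes orthogonal. For $\gamma_*\le d/n\le1$, the trade-off disappears asymptotically.

Three questions remain open:

- For finite $k$, we have not located the threshold inside $[\Lambda(\gamma),\Lambda(k\gamma/(k-1))]$, or found the optimum when $\tau\notin\mathcal T_k$.
- For independent batches, we have not found the exact optimum when $\gamma>2/3$ or $\lambda>1+\sqrt2$.
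- Our examples are guaranteed to meet the per-domain spectral constraints only for their expected second-moment matrices. Imposing these constraints on every batch preserves all our lower bounds and may raise the optimum further.
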